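\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Excess Risk Bound\\ for Pseudo-Labeling with Kernel GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
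Weill and Wang showed that a ridge-regularized kernel generalized linear model (GLM), tuned with pseudo-labels, adapts to an unknown covariate shift. We give a short proof of their excess risk bound. The main step is to expand the estimating equation around the true function plus a linear statistic of the noise. The remainder is then bounded by the square of that statistic, with no prior information on the estimator. This removes the localization, the Hessian perturbation and the self-bounding step of the original proof. A direct analysis of the selection criterion also removes its in-sample oracle inequality. The only external tools are three standard concentration inequalities. We state explicitly the sample size condition that the original theorem leaves implicit, and show that some such condition is necessary for Poisson regression.
\end{abstract}

\noindent\textbf{Keywords:} Covariate shift, kernel GLMs, pseudo-labeling, one-step expansion.

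\section{Introduction}

Under covariate shift, a model is trained on one covariate distribution and evaluated on another, while the law of the response given the covariate stays fixed. The right amount of regularization depends on both distributions, and without target labels it cannot be found by ordinary validation. \citet{Wang} proposed to validate against labels imputed by an undersmoothed model. For kernel ridge regression, he proved that the selected model performs as if it had been trained on $\neff$ labeled target samples, where $\neff$ measures how well the source covers the target.

\citet{WW} extended this guarantee to kernel GLMs. The obstacle is that the estimator is defined implicitly. Their expansion has a remainder that depends on the estimation error itself. They therefore first localize the estimator, then compare two inverse Hessians, and then solve a self-bounding inequality to get a pointwise rate. This rate feeds an in-sample oracle inequality, which is finally transferred to the population risk. We show that these steps can be avoided.

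\paragraph{Contributions}
We prove their main theorem for the same algorithm and tuning parameters, with a prefactor of the same form (Theorem~\ref{thm:main}). The proof has two parts.
\begin{itemize}
\item \textbf{Estimation.} One deterministic lemma (Lemma~\ref{lem:key}) bounds the nonlinear part of the error by the square of an explicit linear statistic. It holds for every penalty, so the imputer and all the candidates are treated together.
\item \textbf{Selection.} Given the source data, the selection criterion is an i.i.d.\ average. The scalar Bernstein inequality compares it directly with the population risk. No empirical target covariance appears.
\end{itemize}
The theorem of \citet{WW} is printed without a lower bound on the source sample size $n$, but its proof takes $n$ large relative to the model and to the failure probability $\delta$. We use the condition $n\ge N\log^8(n/\delta)$, with $N$ depending on the model. Proposition~\ref{prop:rest} treats the remaining range. There the bound still holds for linear and logistic regression, with a model-dependent constant, and it can fail for Poisson regression.

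\paragraph{Related Work}
The proof in \citet{WW} is the only one we know of. The algorithm, the effective sample size and the passage from a dyadic grid to all penalties come from \citet{Wang}. So does the insight that the noise of the imputer matters only along a few directions determined by the candidates. Our linear statistic is the variance term of \citet{WW}, and the elementary bounds \eqref{eq:leverage} and \eqref{eq:transfer} also appear there. We reprove what we need and invoke no result of either paper. Related selection methods for treatment effects are studied by \citet{KLLW} and \citet{KW}.

Linearizing a penalized likelihood estimator is a classical idea; see \citet{CO}, \citet{SC}, \citet{YSC} and \citet{Spokoiny}. Closest in spirit to Lemma~\ref{lem:key} are the deterministic comparisons with one Newton step in \citet{Bach} and \citet{Kuchibhotla}. Those results require the step to be small in a Hilbert norm. We leave the ridge bias out of the step and use only its values at the design points. Continuing a loss quadratically outside an interval is also an old device, used for instance in empirical likelihood \citep{Owen}. Our use of Bernstein's inequality follows the usual analysis of hold-out validation \citep{BM,CY}.

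\paragraph{Notations}
We write $s\lesssim t$ if $s\le ct$ for a universal constant $c$. A \emph{model constant} depends only on the function $a$ and the numbers $A,M_1,M_2,R,\sigma,k,K,L$ introduced below, and $O(\cdot)$ hides model constants. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm and ${}^\top$ is the adjoint. For $S\succeq0$, let $\|g\|_S^2=\langle g,Sg\rangle$. For a measure $\cQ$, let $\cQ g=\int g\,d\cQ$ and $\|g\|_{\cQ}^2=\cQ g^2$. Finally, $\|\xi\|_{\psi_1}=\sup_{q\ge1}q^{-1}(\EE|\xi|^q)^{1/q}$.

\section{Problem setup}

\subsection{Kernel GLMs under covariate shift}

Let $\HH$ be the reproducing kernel Hilbert space of a continuous kernel on a compact metric space $\cX$. Its feature map $\Phi$ satisfies $f(x)=\langle f,\Phi(x)\rangle$. Let $a$ be the log-partition function of the GLM. Linear, logistic and Poisson regression have $a(z)=z^2/2$, $\log(1+e^z)$ and $e^z$. The only feature of the exponential family that we use is its conditional mean.

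\begin{assumption}[Sampling]\label{as:sampling}
The source pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\sim\cP$ and $\EE[y_i\mid x_i]=a'(f^*(x_i))$, where $f^*\in\HH$ and $\|f^*\|\le R$ for some $R>0$. The target covariates $(x_{0i})_{i\le n_0}$ are i.i.d.\ from $\cQ$ and independent of the source data. Moreover, $\operatorname{supp}\cQ\subseteq\operatorname{supp}\cP$.
\end{assumption}

We may therefore take $\cX=\operatorname{supp}\cP$. Let $\Sigma=\cP[\Phi\otimes\Phi]$ and $\Sigma_0=\cQ[\Phi\otimes\Phi]$, with eigenvalues $(\mu_j)$ and $(\mu_{0j})$. Note that $\|g\|_{\cQ}=\|g\|_{\Sigma_0}$ for $g\in\HH$. The empirical distributions of the source and target covariates are $\hat\cP$ and $\hat\cQ$.

\subsection{Ridge regularization and excess risk}

The ridge estimator on a batch $\cD$ of $m$ labeled pairs, with penalty $\lambda>0$, solves
\begin{equation}\label{eq:ridge}
\min_{f\in\HH}\ \frac1m\sum_{(x,y)\in\cD}\big[a(f(x))-yf(x)\big]+\frac\lambda2\|f\|^2 .
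\end{equation}
Its performance is measured by the excess negative log-likelihood on the target,
\[
\cR(f)=\cQ\big[a(f)-a(f^*)-a'(f^*)(f-f^*)\big].
\]

\section{Methodology}\label{sec:method}

We recall the procedure of \citet{WW} with a balanced split. It takes an even $n$, a finite set $\Lambda$ of penalties and one further penalty $\tilde\lambda$.
\begin{enumerate}
\item Divide the source data at random into batches $\cD_1$ and $\cD_2$ of size $m=n/2$.
\item Solve \eqref{eq:ridge} on $\cD_1$ for each $\lambda\in\Lambda$. This gives the candidates $\hat f_\lambda$.
\item Solve \eqref{eq:ridge} on $\cD_2$ with penalty $\tilde\lambda$. This gives the imputer $\tilde f$.
\item Return $\hat f=\hat f_{\hat\lambda}$, where $\hat\lambda$ minimizes $\hat\cQ\big[a(\hat f_\lambda)-a'(\tilde f)\hat f_\lambda\big]$ over $\Lambda$.
\end{enumerate}

\section{Theoretical guarantees}

\subsection{Assumptions}

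\begin{assumption}[Kernel]\label{as:kernel}
The kernel has a Mercer expansion $\sum_j\mu_j\phi_j(x)\phi_j(x')$ on $\cX$, with $(\phi_j)$ orthonormal in $L^2(\cP)$, $\|\phi_j\|_\infty\le M_1$ and $\mu_j\le Aj^{-2}$.
\end{assumption}

It follows that $M_1\ge1$ and $\|\Phi(x)\|^2\le2M_1^2A$. Let $M_2$ be any upper bound on $\|\Phi(x)\|$ and put $C=RM_2$. Then $\|g\|_\infty\le C$ whenever $\|g\|\le R$.

\begin{assumption}[Noise]\label{as:noise}
Given the covariates, each $\varepsilon_i=y_i-a'(f^*(x_i))$ satisfies $\|\varepsilon_i\|_{\psi_1}\le\sigma$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Local curvature]\label{as:curvature}
The function $a$ is convex and twice continuously differentiable. On $[-2C,2C]$, we have $0<k\le a''\le K$ and $a''$ is $L$-Lipschitz.
\end{assumption}

The assumptions of \citet{WW} imply these. Their conditions on the target eigenfunctions and on the decay of $\mu_{0j}$ are not needed.

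\subsection{Main results}

Fix $\delta\in(0,1/e]$ and put $\mu^2=M_1^6\sigma^2$. As in \citet{WW}, the procedure is run with
\[
\Lambda=\Big\{\frac{2^{j-1}\mu^2}{n}:1\le j\le\lceil\log_2n\rceil+1\Big\},\qquad
\tilde\lambda=\frac{\mu^2\log^7(n)\log(n_0/\delta)}{n}.
\]
Define the effective sample size and the bias--variance curve by
\[
\neff=\sup\Big\{t\le n:\ t\Sigma_0\preceq n\Sigma+\frac{\mu^2}{k}I\Big\},\qquad
\Psi(\rho)=\rho R^2+\frac{\sigma^2}{\neff}\sum_j\frac{\mu_{0j}}{k\mu_{0j}+\rho}.
\]

\begin{theorem}[Excess risk; \citealp{WW}]\label{thm:main}
Let Assumptions~\ref{as:sampling}--\ref{as:curvature} hold. There are a universal constant $c$ and a model constant $N$ with the following property. If $n\ge N\log^8(n/\delta)$ and $n_0\ge1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cR(\hat f)\le\zeta\,\inf_{\rho>0}\Psi(\rho)+\zeta\,R^2(1+L^2)\mu^2\Big(\frac1{\neff}+\frac1{n_0}\Big),
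\end{equation}
where $\zeta=c\,(K/k)^2\log^8(nn_0/\delta)$.
\end{theorem}

\begin{remark}[The sample size condition]
The original proof takes $n$ beyond a model-dependent threshold and uses a lemma that requires $n\ge(4/\delta)^{1/3}$ \citep[Appendices D and F]{WW}. The latter gives $\log(n/\delta)\le4\log n$, so that our condition also reduces to a model-dependent threshold. Some dependence on the model, in the threshold or in $\zeta$, is unavoidable. Indeed, for linear regression with $f^*=0$, the estimator does not depend on $R$, while the terms multiplying $\zeta$ in \eqref{eq:main} vanish as $R\to0$.
\end{remark}

The next result describes what happens without the condition. It is proved in Appendix~\ref{app:rest} and plays no role in the proof of the theorem.

\begin{proposition}[The remaining range]\label{prop:rest}
Let Assumptions~\ref{as:sampling}--\ref{as:curvature} hold, with any even $n\ge2$ and any $n_0\ge1$.
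\begin{enumerate}
\item[(i)] If $\delta\ge\exp(-n^{1/9})$, then \eqref{eq:main} holds with probability at least $1-\delta$ for some $\zeta=O(\log^8(nn_0/\delta))$.
\item[(ii)] If $a''(z)=O(1+|z|^q)$ for some $q\ge0$, the same is true for every $\delta\in(0,1/e]$, with $\zeta=O(\log^{9q+26}(nn_0/\delta))$. Linear and logistic regression have $q=0$.
\item[(iii)] There is a Poisson model satisfying the assumptions of \citet{WW} with the following property. For any fixed $n,n_0$ and any polylogarithmic $\zeta$, there are arbitrarily small $\delta$ for which \eqref{eq:main} fails with probability greater than $\delta$.
\end{enumerate}
\end{proposition}

\section{Proof outline and key intermediate results}

Section~\ref{sec:estimator} analyzes the ridge estimator, Section~\ref{sec:selection} analyzes the selection step, and Section~\ref{sec:together} combines the two. Throughout, we write
\[
\ell=\log(n/\delta),\qquad\kappa=K/k,\qquad S_\lambda=k\Sigma+\lambda I,\qquad\rho_\lambda=n\lambda/\neff,\qquad h_\lambda=\hat f_\lambda-f^* .
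\]
All lower-order terms will be bounded by
\[
\Delta=\big(n\tilde\lambda R^2+\ell^4\Gamma\big)\Big(\frac1{\neff}+\frac1{n_0}\Big),\qquad
\Gamma=R^2\mu^2+\frac{\sigma^2}{k}+\frac{L^2\sigma^2A}{k^4}+kC^2+A .
\]

\subsection{Analysis of the ridge estimator}\label{sec:estimator}

Let $\bar a$ be the twice continuously differentiable function that equals $a$ on $[-2C,2C]$ and is quadratic on each side of this interval. On all of $\RR$, we have $k\le\bar a''\le K$ and $\bar a''$ is $L$-Lipschitz. Taylor's formula from $z$ to $z+s$, followed by the mean value theorem from $z+s$ to $z+s+t$, gives
\begin{equation}\label{eq:taylor}
\bar a'(z+s+t)-\bar a'(z)=\bar a''(z)s+r+Dt,\qquad|r|\le Ls^2/2,\quad k\le D\le K,
\end{equation}
for all real $z,s,t$. The bound on $r$ does not involve $t$.

Fix a batch, indexed by $i=1,\dots,m$, and a penalty $\lambda>0$. Let $Xg=(g(x_i))_{i\le m}$, $\hat\Sigma=X^\top X/m$ and $\hat S_\lambda=k\hat\Sigma+\lambda I$. The \emph{linear statistic} of this batch and penalty is
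\[
v=\frac1mH^{-1}X^\top\varepsilon,\qquad\text{where}\quad
H=\frac1mX^\top\operatorname{diag}\big(a''(f^*(x_i))\big)X+\lambda I\succeq\hat S_\lambda .
\]

\begin{lemma}[Deterministic expansion]\label{lem:key}
Let $\bar f$ solve \eqref{eq:ridge} with $\bar a$ in place of $a$, and let $\eta\ge\max_{i\le m}|v(x_i)|$. Then $\bar f=f^*+v+b+w$, where
\[
\|f^*+b\|\le R,\qquad\|b\|_{\hat S_\lambda}\le\sqrt\lambda\,R,\qquad\|w\|_{\hat S_\lambda}\le\frac{L\eta^2}{2\sqrt k}.
\]
\end{lemma}

\begin{proof}
Put $u=\bar f-f^*-v$. Apply \eqref{eq:taylor} at $(z,s,t)=(f^*(x_i),v(x_i),u(x_i))$ to get numbers $r_i$ and $D_i$. Let $G=X^\top\operatorname{diag}(D_i)X/m+\lambda I\succeq\hat S_\lambda$. The first-order condition for $\bar f$ reads
\[
\Big(Hv-\frac1mX^\top\varepsilon\Big)+Gu+\lambda f^*+\frac1mX^\top r=0 .
\]
The bracket vanishes, so $u=b+w$ with $b=-\lambda G^{-1}f^*$ and $w=-G^{-1}X^\top r/m$. Since $0\preceq\lambda G^{-1}\preceq I$, we have $\|f^*+b\|\le R$ and $\|b\|_G^2=\lambda\langle f^*,\lambda G^{-1}f^*\rangle\le\lambda R^2$. Finally,
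\[
\|w\|_G^2=-\frac1m\sum_{i\le m}r_iw(x_i)\le\frac{L\eta^2}{2}\|w\|_{\hat\Sigma}\le\frac{L\eta^2}{2\sqrt k}\|w\|_G .\qedhere
\]
\end{proof}

Each $v(x)$ is a weighted sum of independent noise variables. We will see that it is at most of order $n^{-1/4}$, up to logarithms, for every $\lambda\ge\mu^2/n$. So $\|w\|_{\hat S_\lambda}^2$ is at most of order $1/n$, which is also the order of the smallest bias term $\lambda R^2$ on the grid. The bound $\|f^*+b\|\le R$ then places the fitted values in $[-2C,2C]$, however large $\lambda$ is. Thus $\bar f$ is the actual estimator.

To make this precise, take a large universal constant $c_1$ and set
\[
\eta=c_1\ell\Big(\frac{\sigma^2A}{k^3n}\Big)^{1/4},\qquad B=3C+c_1\sqrt{A/k}.
\]
We call each candidate, and also the imputer, a \emph{fit}. We write a fit as $f=f^*+v+u$, where $v$ is its linear statistic. For the imputer, this reads $\tilde f=f^*+\tilde v+\tilde u$.

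\begin{proposition}[Bounds for all fits]\label{prop:fits}
In the setting of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta/2$. There is a set $E\subseteq\cX$ with $\cQ(E)+\hat\cQ(E)\le n^{-2}$ such that every fit $f$, with penalty $\lambda$, satisfies
\begin{enumerate}
\item[(a)] $k\|v\|_{\cQ}^2\lesssim\ell^2\Psi(\rho_\lambda)$ and $k\|u\|_{\cQ}^2\lesssim\rho_\lambda R^2+\Delta$;
\item[(b)] $|v|\le B$ and $|f-f^*|\le B$ on $\cX$;
\item[(c)] $|v|\le\eta$ and $|f|\le2C$ outside $E$.
\end{enumerate}
Moreover, for every $\lambda\in\Lambda$,
\begin{enumerate}
\item[(d)] $\big|\cQ[a''(f^*)\,\tilde v\,h_\lambda]\big|\lesssim K\|h_\lambda\|_{\cQ}\sqrt{\Delta/k}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:fits}. Its probabilistic part concerns only the source design and the linear statistics.

\subsection{Analysis of model selection}\label{sec:selection}

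Up to a term that does not depend on $\lambda$, the conditional mean of the selection criterion is $\cR(\hat f_\lambda)-\cQ[(a'(\tilde f)-a'(f^*))h_\lambda]$. A second use of \eqref{eq:taylor} splits the pseudo-label error in this expression. Its linear part is controlled by (d), and the rest is small in $L^2(\cQ)$. This leads to the next result, proved in Appendix~\ref{app:oracle}.

\begin{proposition}[Oracle inequality]\label{prop:oracle}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$, the conclusions of Proposition~\ref{prop:fits} hold and
\[
\cR(\hat f)\lesssim K\min_{\lambda\in\Lambda}\|h_\lambda\|_{\cQ}^2+\kappa^2\Delta .
\]
\end{proposition}

\subsection{Putting things together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:oracle} and (a) give $\cR(\hat f)\lesssim\kappa\ell^2\min_{\lambda\in\Lambda}\Psi(\rho_\lambda)+\kappa^2\Delta$. The numbers $\rho_\lambda$ form a dyadic grid from $\mu^2/\neff$ to some $\rho_{\max}\ge n\mu^2/\neff$. Fix $\rho>0$.

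If $\rho\le\rho_{\max}$, some grid point lies in $[\rho,\,2\rho+\mu^2/\neff]$. The sum in $\Psi$ is decreasing, so at that point $\Psi$ is at most $2\Psi(\rho)+R^2\mu^2/\neff$. If $\rho>\rho_{\max}$, then $\Tr\Sigma_0\le2M_1^2A$ gives
\[
\Psi(\rho_{\max})\le\rho R^2+\frac{\sigma^2\Tr\Sigma_0}{n\mu^2}\le\Psi(\rho)+\frac{2A}{n}.
\]
Hence $\min_{\Lambda}\Psi(\rho_\lambda)\le2\inf\Psi+2\Gamma/\neff$, and
\begin{equation}\label{eq:explicit}
\cR(\hat f)\lesssim\kappa\ell^2\inf_{\rho>0}\Psi(\rho)+\kappa^2\big(n\tilde\lambda R^2+\ell^4\Gamma\big)\Big(\frac1{\neff}+\frac1{n_0}\Big).
\end{equation}
We have $n\tilde\lambda\le\mu^2\log^8(nn_0/\delta)$. After enlarging $N$, we also have $\Gamma\le R^2(1+L^2)\mu^2\log^4n$. This proves \eqref{eq:main}.
\end{proof}

The last step absorbs a model constant into a logarithm, and serves only to match the form of the original statement. Inequality \eqref{eq:explicit} does not use it and displays every parameter.

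\subsection{Comparison with \citet{WW}}

Table~\ref{tab:comparison} lists what replaces each step of the original proof. The present argument also covers two points that the original does not treat. First, their pointwise rate and their oracle inequality for pseudo-labeling are stated for a window of penalties that excludes both ends of $\Lambda$ when $n$ is large. Lemma~\ref{lem:key} has no such restriction. Second, the bound $a''\le K$ is unavailable where a candidate leaves $[-2C,2C]$, and such points contribute to the population risk. Parts (b) and (c) control this contribution.

\begin{table}[ht]
\centering\small
\caption{The two proofs, step by step.}\label{tab:comparison}
\begin{tabular}{@{}p{0.19\textwidth}p{0.41\textwidth}p{0.33\textwidth}@{}}
\toprule
Step & \citet{WW} & This paper\\
\midrule
Local curvature & Localization and a preliminary consistency rate & Checked afterwards, from $\|f^*+b\|\le R$\\
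Nonlinear remainder & Perturbation of the inverse Hessian, then a self-bounding pointwise estimate & Cauchy--Schwarz in Lemma~\ref{lem:key}\\
Candidates, imputer & Separate fixed-design bounds & One bound for all fits\\
Selection & In-sample oracle inequality, target covariance concentration, transfer to the population & Identity \eqref{eq:taylor} and the scalar Bernstein inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Once the estimating equation is expanded around $f^*+v$, a kernel GLM differs from kernel ridge regression by a remainder bounded by $Lv^2/2$. The decay $\mu_j\le Aj^{-2}$ and the bounded eigenfunctions make the square of this remainder of order $1/n$, up to logarithms. It would be interesting to know whether the theorem holds under slower decay.

\appendix

\section{Preliminaries}

\subsection{Concentration inequalities}

\begin{fact}[Bernstein; {\citealp[Theorem 2.10]{BLM}}]\label{fact:scalar}
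For a fixed bounded function $Z$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
|\hat\cQ Z-\cQ Z|\lesssim\|Z\|_{\cQ}\sqrt{t/n_0}+\|Z\|_\infty\,t/n_0 .
\]
\end{fact}

\begin{fact}[Operator Bernstein; {\citealp[Theorem 3.1 in the form (3.9), and Section 3.2]{Minsker}}]\label{fact:operator}
Let $\xi_1,\dots,\xi_m$ be independent, centered, self-adjoint Hilbert--Schmidt operators on a separable Hilbert space, with $\|\xi_i\|\le d$. Let $V=\sum_i\EE\xi_i^2$ and $s^2\ge\|V\|$. If $t>0$ and $t^2\ge s^2+dt/3$, then
\[
\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>t\Big)\le\frac{14\Tr V}{s^2}\exp\Big(-\frac{t^2/2}{s^2+dt/3}\Big).
\]
\end{fact}

\begin{fact}[Hanson--Wright; {\citealp[Proposition 1.1 with $\alpha=1$]{GSS}}]\label{fact:hw}
Let $\varepsilon\in\RR^m$ have independent centered coordinates with $\|\varepsilon_i\|_{\psi_1}\le\sigma$. For a fixed symmetric matrix $T$ and $t>0$, with probability at least $1-2e^{-t}$,
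\[
|\varepsilon^\top T\varepsilon-\EE\,\varepsilon^\top T\varepsilon|\lesssim\sigma^2\big(\sqrt t\,\|T\|_{\HS}+t^2\|T\|\big).
\]
\end{fact}

Take $T=U^\top U$, where $U$ is a linear map from $\RR^m$ to a Hilbert space. Then $\EE\,\varepsilon^\top T\varepsilon\le4\sigma^2\|U\|_{\HS}^2$ and $\|T\|_{\HS}\le\|U\|\,\|U\|_{\HS}$. So for $t\ge1$, with the same probability,
\begin{equation}\label{eq:hw}
\|U\varepsilon\|\lesssim\sigma\big(\|U\|_{\HS}+t\|U\|\big).
\end{equation}
We always use Fact~\ref{fact:scalar} and \eqref{eq:hw} with $t=5\ell$. Each use fails with probability at most $p:=2\delta n^{-5}$.

\subsection{Two deterministic bounds}

Every penalty in $\Lambda\cup\{\tilde\lambda\}$ is at least $\lambda_1=\mu^2/n$ when $n\ge3$. Put $d=2\sqrt{kAn}/\sigma$. In the Mercer basis, $\Sigma=\operatorname{diag}(\mu_j)$ and $\Phi(x)=(\sqrt{\mu_j}\phi_j(x))_j$. For $\lambda\ge\lambda_1$, this gives
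\[
k\|S_\lambda^{-1/2}\Phi(x)\|^2=\sum_j\frac{k\mu_j\phi_j(x)^2}{k\mu_j+\lambda}
\le M_1^2\int_0^\infty\frac{kA}{kA+\lambda s^2}\,\mathrm ds=\frac\pi2M_1^2\sqrt{kA/\lambda}\le d .
\]
Thus, for all $x\in\cX$ and $g\in\HH$,
\begin{equation}\label{eq:leverage}
\|S_\lambda^{-1/2}\Phi(x)\|\le\sqrt{d/k},\qquad\|g\|_\infty\le\sqrt{d/k}\,\|g\|_{S_\lambda}.
\end{equation}
The definition of $\neff$ gives $k\Sigma_0\preceq(n/\neff)S_\lambda$, and clearly $\rho_\lambda I\preceq(n/\neff)S_\lambda$. Adding them,
\begin{equation}\label{eq:transfer}
k\Sigma_0+\rho_\lambda I\preceq(2n/\neff)S_\lambda .
\end{equation}

\subsection{The choice of $N$}

Let $M=4B^2\max\{K,\ \sup_{|z|\le B+C}a''(z)\}$. Both $B$ and $M$ are model constants, and so are $d/\sqrt n$ and $\eta n^{1/4}/\ell$. For a large enough model constant $N$, the condition $n\ge N\ell^8$ therefore implies
\begin{equation}\label{eq:large}
\ell^2\le d\le\frac{n}{112\,\ell},\qquad\eta+\frac{L\eta^2\sqrt d}{k}\le C,\qquad B^4\le n^2\eta^4,\qquad M\le An .
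\end{equation}
These are the only consequences of the condition used to prove \eqref{eq:explicit}. They include $n\ge112$, so there are at most $n$ fits.

\section{Proof of Proposition~\ref{prop:fits}}\label{app:fits}

\paragraph{The design.}
For either batch, put $Y_i=kS_{\lambda_1}^{-1/2}[\Phi(x_i)\otimes\Phi(x_i)]S_{\lambda_1}^{-1/2}$ and $\xi_i=Y_i-\EE Y_i$. We have $Y_i\succeq0$ and $\EE Y_i\preceq I$, and \eqref{eq:leverage} gives $\Tr Y_i\le d$. Hence $\|\xi_i\|\le d$ and $\EE\xi_i^2\preceq d\,\EE Y_i$. By Fact~\ref{fact:operator} with $s^2=md$ and $t=m/2$, and by \eqref{eq:large},
\[
\mathbb P\Big(\Big\|\frac1m\sum_i\xi_i\Big\|>\frac12\Big)\le14d\,e^{-n/(20d)}\le\frac{14d\,\delta}{n}\le\frac\delta8 .
\]
So with probability at least $1-\delta/4$, both batches satisfy $k\hat\Sigma\succeq k\Sigma-S_{\lambda_1}/2$, and therefore
\begin{equation}\label{eq:design}
H\succeq\hat S_\lambda\succeq S_\lambda/2\qquad\text{for all }\lambda\ge\lambda_1 .
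\end{equation}
We now condition on the split and on all source and target covariates, and assume \eqref{eq:design}.

\paragraph{The linear statistics.}
For a given fit, write $S_\lambda^{1/2}v=U\varepsilon$ with $U=S_\lambda^{1/2}H^{-1}X^\top/m$. By \eqref{eq:design}, $S_\lambda^{1/2}H^{-1}S_\lambda^{1/2}\preceq2I$. Together with $k\hat\Sigma\preceq H$ and \eqref{eq:leverage}, this gives
\[
UU^\top\preceq\frac{S_\lambda^{1/2}H^{-1}S_\lambda^{1/2}}{km}\preceq\frac{4I}{kn},\qquad
\|U\|_{\HS}^2\le\frac4{m^2}\sum_{i\le m}\|S_\lambda^{-1/2}\Phi(x_i)\|^2\le\frac{8d}{kn}.
\]
By \eqref{eq:leverage}, \eqref{eq:hw} and $\ell^2\le d$, with probability at least $1-p$,
\begin{equation}\label{eq:sup}
\|v\|_\infty\le\sqrt{d/k}\,\|U\varepsilon\|\lesssim\frac{\sigma d}{k\sqrt n}=2\sqrt{A/k}.
\end{equation}
Next, let $W$ be a fixed Hilbert--Schmidt map on $\HH$. Applying \eqref{eq:hw} to $WS_\lambda^{-1/2}U$ shows that, with probability at least $1-p$,
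\begin{equation}\label{eq:linear}
\|Wv\|^2\lesssim\frac{\sigma^2\ell^2}{kn}\,\|WS_\lambda^{-1/2}\|_{\HS}^2 .
\end{equation}
We use three choices of $W$.
\begin{itemize}
\item Take $W=\Sigma_0^{1/2}$. By \eqref{eq:transfer}, $\|WS_\lambda^{-1/2}\|_{\HS}^2=\Tr(\Sigma_0S_\lambda^{-1})\le\frac{2n}{\neff}\sum_j\frac{\mu_{0j}}{k\mu_{0j}+\rho_\lambda}$. This gives the first bound in (a).

\item For the imputer, condition also on $\cD_1$ and take $Wg=\cQ[a''(f^*)\,g\,h_\lambda]$, where $\lambda\in\Lambda$. Cauchy--Schwarz and \eqref{eq:transfer} give $|Wg|^2\le K^2\|h_\lambda\|_{\cQ}^2\frac{2n}{k\neff}\|g\|_{S_{\tilde\lambda}}^2$. Hence $|W\tilde v|^2\lesssim K^2\|h_\lambda\|_{\cQ}^2\,\sigma^2\ell^2/(k^2\neff)$, which implies (d).

\item Take $Wg=g(x)$ for a fixed $x$. By \eqref{eq:leverage}, $v(x)^2\lesssim\sigma^2\ell^2d/(k^2n)=2\eta^2/c_1^2$. So $\mathbb P(|v(x)|>\eta)\le p$ if $c_1$ is large enough.
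\end{itemize}
Let $E$ be the set of $x$ at which $|v(x)|>\eta$ for some fit. The measure $\nu=\cQ+\hat\cQ+n\hat\cP$ has mass $n+2$, so Fubini's theorem gives $\EE\,\nu(E)\le(n+2)np$. By Markov's inequality, $\nu(E)\le n^{-2}$ except with probability $n^3(n+2)p$. In that case $E$ contains no source covariate, because each of them has $\nu$-mass at least one.

Over all fits, the failure probabilities in this step sum to at most $3np+n^3(n+2)p\le\delta/4$. We work on the event that none of these failures occurs.

\paragraph{The estimators.}
Since $E$ contains no source covariate, Lemma~\ref{lem:key} applies with our $\eta$ to the batch and penalty of each fit. By \eqref{eq:leverage}, \eqref{eq:design} and \eqref{eq:large},
\[
\|w\|_\infty\le L\eta^2\sqrt d/k\le C-\eta .
\]
Also $\|f^*+b\|_\infty\le C$. Therefore
\[
|\bar f(x)|\le2C-\eta+|v(x)|\qquad\text{for every }x\in\cX .
\]
In particular, $|\bar f|\le2C$ outside $E$, and so at every training point. As $\bar a'=a'$ on $[-2C,2C]$, the function $\bar f$ satisfies the first-order condition of the strictly convex problem \eqref{eq:ridge}. Thus $\bar f$ is the fit $f$, and $u=b+w$. This proves (c), and (b) follows from \eqref{eq:sup} if $c_1$ is large enough. Finally, \eqref{eq:transfer}, \eqref{eq:design} and Lemma~\ref{lem:key} give
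\[
k\|u\|_{\cQ}^2\lesssim\frac n{\neff}\Big(\lambda R^2+\frac{L^2\eta^4}{k}\Big)
=\rho_\lambda R^2+\frac{c_1^4\ell^4L^2\sigma^2A}{k^4\neff}\lesssim\rho_\lambda R^2+\Delta .
\]
This is the second bound in (a). \qed

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

For $\lambda\in\Lambda$, define the functions
\[
\beta_\lambda=\bar a(\hat f_\lambda)-\bar a(f^*)-\bar a'(f^*)h_\lambda,\qquad
\omega=\bar a'(\tilde f)-\bar a'(f^*),\qquad Z_\lambda=\beta_\lambda-\omega h_\lambda .
\]
They depend only on the source data, and $kh_\lambda^2/2\le\beta_\lambda\le Kh_\lambda^2/2$. Conditionally on the source data, apply Fact~\ref{fact:scalar} to each $Z_\lambda$. The total failure probability is at most $np\le\delta/2$. We work on the intersection of this event with that of Proposition~\ref{prop:fits}.

\paragraph{Target sampling error.}
By (b), $|Z_\lambda|\le2KB|h_\lambda|\le2KB^2$. Since $kB^2\ell/n_0\lesssim\Delta$,
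\begin{equation}\label{eq:sampling}
|\hat\cQ Z_\lambda-\cQ Z_\lambda|\lesssim KB\|h_\lambda\|_{\cQ}\sqrt{\ell/n_0}+KB^2\ell/n_0
\lesssim K\|h_\lambda\|_{\cQ}\sqrt{\Delta/k}+\kappa\Delta .
\end{equation}

\paragraph{Pseudo-label error.}
By \eqref{eq:taylor}, $|\omega-a''(f^*)\tilde v|\le K|\tilde u|+L\tilde v^2/2$ pointwise. Since $\rho_{\tilde\lambda}R^2\le\Delta$, part (a) gives $\|\tilde u\|_{\cQ}\lesssim\sqrt{\Delta/k}$. By (b), (c) and \eqref{eq:large}, we have $\cQ\tilde v^4\le\eta^4+B^4n^{-2}\le2\eta^4$. Also $L^2\eta^4\lesssim k\Delta\le K^2\Delta/k$. Hence $\|\omega-a''(f^*)\tilde v\|_{\cQ}\lesssim K\sqrt{\Delta/k}$. Cauchy--Schwarz and (d) now give
\begin{equation}\label{eq:pseudo}
|\cQ Z_\lambda-\cQ\beta_\lambda|=|\cQ[\omega h_\lambda]|\lesssim K\|h_\lambda\|_{\cQ}\sqrt{\Delta/k}.
\end{equation}
We have $K\|h_\lambda\|_{\cQ}\sqrt{\Delta/k}\le\kappa\sqrt{2\Delta\,\cQ\beta_\lambda}$. So \eqref{eq:sampling}, \eqref{eq:pseudo} and the AM--GM inequality yield, for a universal constant $c_2$,
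\begin{equation}\label{eq:relative}
|\hat\cQ Z_\lambda-\cQ\beta_\lambda|\le\tfrac12\cQ\beta_\lambda+c_2\kappa^2\Delta\qquad\text{for all }\lambda\in\Lambda .
\end{equation}

\paragraph{Conclusion.}
If $\bar a$ is replaced by $a$, then $\cQ\beta_\lambda$ becomes $\cR(\hat f_\lambda)$, and $\hat\cQ Z_\lambda$ becomes the selection criterion plus a term that does not depend on $\lambda$. By (c), this replacement changes $\beta_\lambda$ and $Z_\lambda$ only on $E$. By (b), both versions of each function are bounded by $M/2$. So each integral changes by at most $Mn^{-2}\le A/n\le\Delta$. Consequently, for every $\lambda\in\Lambda$,
\[
\cR(\hat f)\le\cQ\beta_{\hat\lambda}+\Delta,\qquad\hat\cQ Z_{\hat\lambda}\le\hat\cQ Z_\lambda+2\Delta .
\]
Applying \eqref{eq:relative} to both sides of the second inequality gives $\cQ\beta_{\hat\lambda}\le3\cQ\beta_\lambda+4(c_2+1)\kappa^2\Delta$. Since $\cQ\beta_\lambda\le K\|h_\lambda\|_{\cQ}^2/2$, the proposition follows. \qed

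\section{Proof of Proposition~\ref{prop:rest}}\label{app:rest}

\paragraph{Parts (i) and (ii).}
By Theorem~\ref{thm:main}, we may assume $n<N\ell^8$. As $\neff\le n$, it suffices to bound $\cR(\hat f)$ by $O(1/n)$ in (i) and by $O(\ell^{9q+26}/n)$ in (ii).

Markov's inequality for the $\ell$-th moment and a union bound give $\max_i|\varepsilon_i|\le e\sigma\ell$ with probability at least $1-\delta$. The objective in \eqref{eq:ridge} is $\lambda$-strongly convex, and on this event its gradient at $f^*$ has norm at most $\lambda R+eM_2\sigma\ell$. Hence $\|h_\lambda\|_\infty=O(n\ell)$ for all $\lambda\in\Lambda$.

In (i), the inequality $n<N(\log n+n^{1/9})^8$ bounds $n$, and hence $\ell$, by model constants. So $\cR(\hat f)=O(1)=O(1/n)$. In (ii), Taylor's formula gives $\cR(\hat f)=O((n\ell)^{q+2})=O(\ell^{9q+26}/n)$.

\paragraph{Part (iii).}
Let $\cP=\cQ$ be uniform on $[0,1]$. Take the linear kernel, $a(z)=e^z$, $f^*=0$ and $R=1$. The labels are Poisson with mean one and independent of the covariates. For a large integer $t$, put $\delta=e^{-t^3}$. Consider the event that every pair in $\cD_1$ has $x_i\in[1/t,2/t]$ and $y_i=t^2$. Its probability is $(e\,t\,(t^2)!)^{-m}$, which exceeds $\delta$ for large $t$.

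Let $s=\min\{1,\,1/(2\max\Lambda)\}$, which does not depend on $t$. Write $f(x)=\theta x$. On this event, for every $\lambda\in\Lambda$, the derivative of \eqref{eq:ridge} at $\theta=st$ is
\[
\frac1m\sum_{i\le m}x_i\big(e^{stx_i}-t^2\big)+\lambda st\le\frac{e^2-t^2}{t}+\frac t2<0 .
\]
So every candidate has slope greater than $st$. It follows that, for large $t$,
\[
\cR(\hat f)\ge\int_0^1\big(e^{stx}-1-stx\big)\,\mathrm dx\ge e^{st/2}.
\]
The right side of \eqref{eq:main} is at most polynomial in $\log(1/\delta)=t^3$, so \eqref{eq:main} fails on this event. \qed

\end{document}
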